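\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\title{A Short Proof of the Accuracy and Complexity Bounds\\
for the Brady--Yong Algorithm Generalized to Arbitrary Image Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for the Hough transform (HT) replace straight lines by
recursively built discrete patterns, and their accuracy depends on how far these
patterns stray from the lines. Kazimirov, Nikolaev, Rybakova and Terekhin
introduced the $FHT2DT$ algorithm for images of arbitrary size. They showed that
on an $n\times n$ image its patterns deviate vertically from the ideal lines by
at most $q/6+1-2^{-q}$, where $q=\lfloor\log_2 n\rfloor$. Their proof depends on
the bound $q/6$ for power-of-two sizes, which has been established by a
combinatorial case analysis and by the spectral theory of circulant matrices.
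This paper gives a short proof of the whole result, the power-of-two case
included, directly from the definition of the patterns. It consists of two
inductions and one linear inequality summed around a cycle. The same argument
gives the bound $q/6+7/12$. The sharp estimates for the number of summations are
reproved as well.
\end{abstract}

\noindent\textbf{Keywords:} fast Hough transform; discrete Radon transform;
Brady--Yong algorithm; dyadic patterns; orthotropic error.

\section{Introduction}

The Hough transform (HT)~\cite{Hough} assigns to each line of a given family the
sum of the image values along it. It is a discrete counterpart of the Radon
transform and a standard means of detecting straight structures in images. For
an $n\times n$ image, summing along each line separately takes on the order of
$n^3$ operations.

When $n$ is a power of two, the algorithm of M.~Brady and W.~Yong~\cite{BY} needs
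only $n^2\log_2 n$ summations. It achieves this by using dyadic patterns, which
share long pieces with one another but only approximate straight lines. In 2024,
D.~Kazimirov, D.~Nikolaev, E.~Rybakova and A.~Terekhin~\cite{KNRT} proposed an
extension to all $n$, called $FHT2DT$, and estimated its complexity and accuracy.

The purpose of this paper is a simpler proof of their accuracy theorem
(Theorem~2 below) that takes no earlier result for granted. For a power-of-two
size, the error is a sum of some of the steps of a closed walk, so it is at most
half the length of the walk. A one-line inequality shows that the average step is
at most $1/3$, which gives the constant $1/6$. For other sizes, letting the bound
depend on the position of the pixel makes it provable by induction.
Section~\ref{sec:related} reviews the earlier proofs, and
Section~\ref{sec:alg} defines the algorithms. Section~\ref{sec:theory} proves both
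theorems of~\cite{KNRT}, and Section~\ref{sec:disc} gives examples and compares
the arguments.

\section{Related works}\label{sec:related}

The bound $q/6$ on the deviation of dyadic patterns for $n=2^q$ was first
observed empirically (see the account in~\cite{SK}). In 2015, E.~Ershov
\emph{et al.}~\cite{ETNPK} expressed these patterns in closed form. Starting from
that expression, S.~Karpenko and E.~Ershov~\cite{KE} proved the bound by
maximizing a function of cyclic binary words, excluding non-optimal words through
a series of replacement and exchange arguments. In 2023, G.~Smirnov and
S.~Karpenko~\cite{SK} gave a shorter proof, the simplest we know. They turn the
same maximization into a problem about a quadratic form, relax it from the cube
to the sphere, and estimate the eigenvalues of a circulant matrix.

For arbitrary $n$, F.~Anikeev \emph{et al.}~\cite{Anikeev} split the image into
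nearly equal halves; this algorithm is called $FHT2DS$ in~\cite{KNRT}. The
$FHT2DT$ algorithm splits off a power of two instead. Its accuracy is analyzed
in~\cite{KNRT} by cutting the image into blocks of power-of-two widths, applying
the result of~\cite{KE} in each block, and following a chain of auxiliary lines
from block to block. In 2025, the estimate $(\log_2 n)/6+7/12$ was obtained
in~\cite{Access}; we know this result through its statement in~\cite{KN}.

Several ingredients below have precedents. The block decomposition and the
blockwise constants $1-2^{-j}$ come from~\cite{KNRT}.
Identity~\eqref{eq:walk} is a telescoping version of the closed form
of~\cite{ETNPK,KE}. Its description by the doubling map, and the fact that its
differences add up to zero, appear in the statistical part of~\cite{SK}.
Inequality~\eqref{eq:key} is a folklore property of the distance to the nearest
integer. Sums of such distances along doubling orbits are classical in the study
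of the Takagi function~\cite{Lagarias} and in discrepancy theory~\cite{LP}. What
is new here is the use of these facts in place of the optimization
in~\cite{KE,SK}, and the inductive estimate~\eqref{eq:block} in place of the chain
of lines.

\section{Algorithm description}\label{sec:alg}

We recall the definitions from~\cite{KNRT}. Let
$\mathbb Z_n=\{0,1,\dots,n-1\}$. We write $\{y\}$ for the fractional part of $y$
and $[y]$ for the integer nearest to $y$. Ties may be broken by any rule.

Both algorithms leave an image of width $1$ unchanged. An image of width
$n\ge2$ is split into a left part of width $a$ and a right part of width
$b=n-a$. In $FHT2DS$, $a=\lfloor n/2\rfloor$. In $FHT2DT$, $a$ is the largest
power of two strictly less than $n$. The two parts are transformed recursively.
For each slope $t\in\mathbb Z_n$, the results with slopes
\begin{equation}\label{eq:slopes}
t_L=\left[\frac{t(a-1)}{n-1}\right]\in\mathbb Z_a,\qquad
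t_R=\left[\frac{t(b-1)}{n-1}\right]\in\mathbb Z_b
\end{equation}
are then added, the right one with a cyclic vertical shift by $t-t_R$. This
merging costs one summation per pixel.

The algorithm therefore sums the image along vertical shifts of the generating
patterns $p_{n,t}\colon\mathbb Z_n\to\mathbb Z$, defined by $p_{1,0}(0)=0$ and
\begin{equation}\label{eq:pat}
p_{n,t}(x)=
\begin{cases}
p_{a,t_L}(x), & 0\le x<a,\\
p_{b,t_R}(x-a)+t-t_R, & a\le x<n.
\end{cases}
\end{equation}
By induction, $p_{n,t}(n-1)=t$. From now on, $p_{n,t}$ always denotes the
$FHT2DT$ pattern.

\section{Theoretical analysis of complexity and accuracy}\label{sec:theory}

Let $f_S(n)$ and $f_T(n)$ count the summations made by $FHT2DS$ and $FHT2DT$ on
an $n\times n$ image. The first theorem concerns these counts. It is not used in
the accuracy analysis.

\medskip\noindent
\textbf{Theorem 1 (\cite{KNRT}).} \emph{Let $n\ge2$ and
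$q=\lfloor\log_2 n\rfloor$. Then
\begin{align*}
f_S(n)=(q+2)n^2-2^{q+1}n&\le C_S\,n^2\log_2 n, &
C_S&=\tfrac53\log_3 2=1.0515\ldots,\\
f_T(n)&\le C_T\,n^2\log_2 n, &
C_T&=\tfrac{81}{17}\log_{17}2=1.1656\ldots,
\end{align*}
with equality at $n=3$ and $n=17$, respectively.}

\medskip\noindent
\textit{Proof.} For either algorithm, $f(n)=n\,g(n)$, where $g(1)=0$ and
$g(n)=n+g(a)+g(b)$.

We have $g_S(n)=(q+2)n-2^{q+1}$ on the whole closed range
$2^q\le n\le2^{q+1}$. This is clear for $q=0$. For $q\ge1$, both halves lie in
$[2^{q-1},2^q]$, so induction gives $g_S(n)=n+(q+1)n-2\cdot2^q$. With $y=n/2^q$,
\[
g_S(n)/n-\log_2 n=2-2/y-\log_2 y<0.1,
\]
because the maximum, attained at $y=2\ln2$, is $0.086\ldots$ Hence the ratio
$g_S(n)/(n\log_2 n)$ is below $1.05$ for $n\ge4$. It equals $1$ for $n=2$ and
$C_S$ for $n=3$.

We prove $g_T(n)\le C_T\,n\log_2 n$ by induction on $n\ge1$. Powers of two satisfy
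it, since $g_T(2^q)=q2^q$. Otherwise $a=2^q$ and $1\le b<a$, and by the induction
hypothesis for $b$ it suffices to show that
\[
C_T\bigl((a+b)\log_2(a+b)-b\log_2 b\bigr)-(a+b)-qa\ge0 .
\]
The derivative of the left side in $b$ is $C_T\log_2(1+a/b)-1$, which is positive
on $[1,a]$. So only $b=1$ needs checking, and there the inequality reads
\[
\rho_q:=\frac{(q+1)2^q+1}{(2^q+1)\log_2(2^q+1)}\le C_T .
\]
For $q=1,2,3,5,6$, the values of $\rho_q$ to three decimals are $1.052$, $1.120$,
$1.157$, $1.159$, $1.147$. For $q\ge7$, we have $\rho_q<(q+1)/q\le8/7<C_T$.
Finally, $\rho_4=C_T$ and $g_T(17)=81$. \hfill$\square$

\medskip
We turn to accuracy. For $n\ge2$, the deviation of a pattern from its ideal line
and the maximal orthotropic error are
\[
e_{n,t}(x)=p_{n,t}(x)-\frac{tx}{n-1},\qquad
E_T(n)=\max_{t,x\in\mathbb Z_n}|e_{n,t}(x)|.
\]
For a single pixel, $E_T(1)=0$.

\medskip\noindent
\textbf{Theorem 2 (\cite{KNRT}; see \cite{Access} for the constant $7/12$).}
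\emph{Let $n\ge1$ and $q=\lfloor\log_2 n\rfloor$. Then
\[
E_T(n)\le\frac q6+\min\left(1-2^{-q},\ \frac7{12}\right).
\]}

\noindent
\textit{Proof.} Since $e_{n,t}(n-1)=0$, only $n\ge2$ and $x<n-1$ need to be
considered.

\medskip\noindent
\emph{Step 1: an identity for $n=2^q$.} Write $t=\sum_{r<q}t_r2^r$ in binary. For
a real $u\in[0,1)$, put $u_r=\{2^ru\}$. We claim that
\begin{equation}\label{eq:walk}
p_{n,t}(\lfloor nu\rfloor)-tu=\sum_{r=0}^{q-1}t_r\,(u_r-u_{r+1}).
\end{equation}
Both sides vanish for $q=0$. For $q\ge1$, let $t=2s+t_0$. Both numbers rounded
in~\eqref{eq:slopes} equal $s+\frac12\bigl(t_0-\frac t{n-1}\bigr)$. Since $n-1$ is
odd, $\bigl|t_0-\frac t{n-1}\bigr|<1$, so $t_L=t_R=s$. The digit
$\beta=2u_0-u_1\in\{0,1\}$ tells which half of the image contains the column
$\lfloor nu\rfloor$, and~\eqref{eq:pat} gives
\[
p_{n,t}(\lfloor nu\rfloor)=p_{n/2,s}(\lfloor nu_1/2\rfloor)+\beta(s+t_0),
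\qquad\text{while}\qquad
tu=s(u_1+\beta)+t_0u_0 .
\]
The difference is $p_{n/2,s}(\lfloor nu_1/2\rfloor)-su_1+t_0(u_0-u_1)$,
and~\eqref{eq:walk} follows by induction on $q$.

\medskip\noindent
\emph{Step 2: the bound for $n=2^q$.} Take $u=x/(n-1)$. Then $nu=x+u$, so the left
side of~\eqref{eq:walk} is $e_{n,t}(x)$, and $u_q=u_0$. The differences
$u_r-u_{r+1}$, $0\le r<q$, therefore add up to zero. Consequently, any subsum of
them has absolute value at most $\frac12\sum_{r<q}d_r$, where
\[
d_r=|u_r-u_{r+1}|=\min(u_r,\,1-u_r).
\]
Since $u_{r+1}$ equals $2d_r$ or $1-2d_r$, we have
\begin{equation}\label{eq:key}
d_{r+1}\le1-2d_r .
\end{equation}
Summing over $0\le r<q$ and using $d_q=d_0$, we get $3\sum_{r<q}d_r\le q$. Hence
\begin{equation}\label{eq:dyadic}
E_T(2^q)\le q/6 .
\end{equation}

\medskip\noindent
\emph{Step 3: arbitrary $n$.} Write $n=2^{k_1}+2^{k_2}+\cdots$ with
$q=k_1>k_2>\cdots$, and cut $\mathbb Z_n$ from left to right into blocks of these
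widths. We show by induction on $n$ that if $x<n-1$ lies in the $j$-th block, then
\begin{equation}\label{eq:block}
|e_{n,t}(x)|\le\frac{k_j}6+\min\bigl(u,\ 1-2^{-j}\bigr),\qquad u=\frac x{n-1}.
\end{equation}
Powers of two are covered by~\eqref{eq:dyadic}. Otherwise $a=2^q>b$, so
$b-1\le(n-1)/2\le a-1$.

If $j=1$, then by~\eqref{eq:pat},
\begin{equation}\label{eq:left}
e_{n,t}(x)=e_{a,t_L}(x)+\frac x{a-1}\left(t_L-\frac{t(a-1)}{n-1}\right).
\end{equation}
In absolute value, the first term is at most $q/6$ by~\eqref{eq:dyadic}, and the
second is at most $\frac x{2(a-1)}\le\min(u,\frac12)$.

If $j\ge2$, then $0\le x-a<b-1$, and $x-a$ lies in block $j-1$ of $\mathbb Z_b$,
whose width is $2^{k_j}$. Put $v=(x-a)/(b-1)$. Then
$1-u=(1-v)\frac{b-1}{n-1}\le\frac{1-v}2$, and by~\eqref{eq:pat},
\[
e_{n,t}(x)=e_{b,t_R}(x-a)+(1-v)\left(\frac{t(b-1)}{n-1}-t_R\right).
\]
With $\mu=\min(v,\,1-2^{1-j})$, the induction hypothesis gives
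\[
|e_{n,t}(x)|-\frac{k_j}6\le\mu+\frac{1-v}2\le\frac{1+\mu}2
=\min\left(\frac{1+v}2,\ 1-2^{-j}\right)\le\min\bigl(u,\ 1-2^{-j}\bigr).
\]
This proves~\eqref{eq:block}.

A block of width $1$ can only be the last column, so for $x<n-1$ we have
$1\le k_j\le q+1-j$. In particular $j\le q$, and~\eqref{eq:block} gives
$E_T(n)\le q/6+1-2^{-q}$. It also gives
$|e_{n,t}(x)|-q/6\le1-2^{-j}-(j-1)/6$. The right side equals $\frac12$,
$\frac7{12}$, $\frac{13}{24}$ for $j=1,2,3$, and is less than $\frac12$ for
$j\ge4$. \hfill$\square$

\section{Examples and discussion}\label{sec:disc}

Identity~\eqref{eq:walk} is easy to check by hand. For $n=8$ and $x=3$, the closed
walk is $\frac37\to\frac67\to\frac57\to\frac37$, and the differences are
$-\frac37,\frac17,\frac27$. The slope $t=5$ selects the first and the third, so
$e_{8,5}(3)=-\frac17$. Indeed, $p_{8,5}=(0,1,1,2,3,4,4,5)$, and the ideal line has
height $\frac{15}7$ at $x=3$.

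The proof also explains the extremal case found in~\cite{KE}. Let $n=2^q$ with
even $q\ge2$, and take $x=(n-1)/3$ and $t=2(n-1)/3$. The walk alternates between
$\frac13$ and $\frac23$, so~\eqref{eq:key} is always an equality. The digits of
$t$ select exactly the $q/2$ positive differences, and thus $E_T(2^q)=q/6$.

It follows that the coefficient $1/6$ is correct for all large $n$. As $t$ runs
over $\mathbb Z_n$, the number $t(a-1)/(n-1)$ goes from $0$ to $a-1$ in steps
smaller than $1$, so $t_L$ takes every value in $\mathbb Z_a$.
Identity~\eqref{eq:left}, which holds whenever $a\ge2$, then gives
$E_T(n)\ge E_T(a)-\frac12$. From any $n\ge4$, at most two passages to the left
part lead to a width $2^k$ with even $k\ge q-1$. Hence $E_T(n)\ge(q-1)/6-1$, and
$E_T(n)/\log_2 n\to1/6$.

The earlier route to Theorem~2 has three stages: the closed form of the dyadic
patterns, an optimization over binary words, and the chain of auxiliary lines.
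Step~1 replaces the first by an induction on the defining recursion. Step~2
replaces the second by~\eqref{eq:key}, with no search for an extremal slope or
column and no matrices. Step~3 replaces the third by a comparison of a pattern
with its two parts. The longer analysis of~\cite{KE} does give more for odd $q$,
where it determines $E_T(2^q)$ exactly, but Theorem~2 does not need this.

\section{Conclusion}

The paper proves the accuracy bound for the $FHT2DT$ algorithm on square images
of every size, using only the recursion that defines its patterns. The constant
$1/6$ is half of $1/3$, the bound on the average step of a periodic orbit of the
doubling map. The additive constant comes from rounding errors whose effect is at
least halved at each passage to the right part of the image. The sharp complexity
estimates for $FHT2DS$ and $FHT2DT$ follow by induction from the recurrence for
the number of summations.

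\begin{thebibliography}{99}

\bibitem{Hough} P.~V.~C. Hough, ``Machine analysis of bubble chamber pictures,''
in \emph{International Conference on High Energy Accelerators and
Instrumentation}, CERN, 554--556 (1959).

\bibitem{BY} M.~L. Brady and W.~Yong, ``Fast parallel discrete approximation
algorithms for the Radon transform,'' in \emph{Proc. 4th ACM Symposium on
Parallel Algorithms and Architectures}, 91--99 (1992).

\bibitem{KNRT} D.~Kazimirov, D.~Nikolaev, E.~Rybakova, and A.~Terekhin,
``Generalization of Brady-Yong algorithm for fast Hough transform to arbitrary
image size,'' arXiv:2411.07351 (2024); \emph{Proc. SPIE} \textbf{13540}, 67--72
(2025).

\bibitem{SK} G.~Smirnov and S.~Karpenko, ``Analyzing deviations of dyadic lines
in fast Hough transform,'' arXiv:2311.10064 (2023).

\bibitem{ETNPK} E.~Ershov, A.~Terekhin, D.~Nikolaev, V.~Postnikov, and
S.~Karpenko, ``Fast Hough transform analysis: pattern deviation from line
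segment,'' \emph{Proc. SPIE} \textbf{9875}, 987509 (2015).

\bibitem{KE} S.~M. Karpenko and E.~I. Ershov, ``Analysis of properties of dyadic
patterns for the fast Hough transform,'' \emph{Problems of Information
Transmission} \textbf{57}(3), 292--300 (2021); earlier version arXiv:1712.05615.

\bibitem{Anikeev} F.~Anikeev, G.~Raiko, E.~Limonova, M.~Aliev, and D.~Nikolaev,
``Efficient implementation of fast Hough transform using CPCA coprocessor,''
\emph{Programming and Computer Software} \textbf{47}, 335--343 (2021).

\bibitem{Access} D.~D. Kazimirov, E.~O. Rybakova, V.~V. Gulevskiy,
A.~P. Terekhin, E.~E. Limonova, and D.~P. Nikolaev, ``Generalizing the Brady-Yong
algorithm: efficient fast Hough transform for arbitrary image sizes,''
\emph{IEEE Access} \textbf{13}, 20101--20132 (2025).

\bibitem{KN} D.~Kazimirov and D.~Nikolaev, ``A high-accuracy fast Hough transform
with linear-log-cubed computational complexity for arbitrary-shaped images,''
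arXiv:2509.00231 (2025).

\bibitem{Lagarias} J.~C. Lagarias, ``The Takagi function and its properties,''
arXiv:1112.4205 (2011).

\bibitem{LP} G.~Larcher and F.~Pillichshammer, ``Sums of distances to the nearest
integer and the discrepancy of digital nets,'' \emph{Acta Arithmetica}
\textbf{106}, 379--408 (2003).

\end{thebibliography}

\end{document}
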